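# Price Protection with a Continuum of Prices: Optimal Regret and Phase Transitions for Regular, MHR and Concave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who offers price protection must refund recent customers whenever she lowers her price. Feng, Zhu and Jasin found what this promise costs when demand is learned on a finite, unstructured menu. We find its cost in the standard demand models with a continuous price. For horizon $T$ and protection period $M$, the optimal regret is $\tilde\Theta(\sqrt T+\min\{T^{1/4}M^{1/2},T^{3/5}\})$ for regular valuations or concave revenue. It is $\tilde\Theta(\sqrt T+\min\{M^{9/13},T^{9/16}\})$ for valuations with a monotone hazard rate (MHR). Both rates come from one formula, which gives the optimal regret for any concave bound on the width of the revenue peak. In contrast with finite menus, optimal policies cannot change prices rarely: for regular demand and long protection, they need $\tilde\Theta(T^{1/10})$ distinct prices. We also find the optimal regret for any fixed number $d\ge2$ of products with concave revenue. It is polynomially larger for long protection periods, and it exceeds $\sqrt T$ even for smooth, strongly concave revenue.

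## 1. Introduction

A seller who does not know her demand curve has to experiment with prices. Many retailers also promise to repay the difference if the price falls soon after a purchase. Under this promise, an experiment at a high price becomes expensive after the fact, when the seller learns that she should charge less.

Feng, Zhu and Jasin (2022) introduced this learning problem. For $K$ prices with unrelated demands, they proved that the optimal regret is $\tilde\Theta(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\})$. Their analysis charges order $M$ for a price cut, and their algorithms work in a few long batches.

Most of pricing theory uses a continuous price and a shape restriction on demand, such as Myerson regularity, MHR, or concave revenue. Here the size of a cut matters. A seller can approach the best price from below in small steps, and notice that she has passed it while returning is still cheap. But small steps are hard to tell apart statistically, so she moves slowly and undercharges for a long time. This paper determines the outcome of that tradeoff.

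### 1.1. Main Contributions

1. For regular demand and for concave revenue, we prove bounds that match up to logarithms for every $M$. The best guarantee we can assemble from earlier work is $\tilde O(\sqrt T+\min\{M,T^{2/3}\})$. Our algorithm, PACE (Probe And Climb Exploration), improves it by a polynomial factor whenever $M\ge T^{1/2+\varepsilon}$.

2. We show that batching is suboptimal. For regular demand, attaining the optimal regret $R$ takes $\tilde\Theta(R/\sqrt T)$ distinct prices.

3. We give a formula for the optimal regret in terms of the width of the revenue peak. It shows that MHR demand allows a protection period as long as $T^{13/18}$ with no change in the regret rate.

4. We give the corresponding formula for several products, where approaching from below no longer helps.

| Products | Demand | Optimal regret, up to logarithms | Equals $\sqrt T$ until $M=$ | Saturates at $M=$ |
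|---|---|---|---|---|
| One | Regular, or concave revenue | $\sqrt T+\min\{T^{1/4}M^{1/2},T^{3/5}\}$ | $T^{1/2}$ | $T^{7/10}$ |
| One | MHR | $\sqrt T+\min\{M^{9/13},T^{9/16}\}$ | $T^{13/18}$ | $T^{13/16}$ |
| $d\ge2$ | Concave revenue | $\sqrt T+\min\{M,T^{2/3}\}$ | $T^{1/2}$ | $T^{2/3}$ |
| $d\ge2$ | Concave, quadratic growth | $\sqrt T+\min\{M^{3/4},T^{3/5}\}$ | $T^{2/3}$ | $T^{4/5}$ |

*Table 1. Optimal regret with continuous prices.*

### 1.2. Related Work

**Price Protection and Patient Customers:** The refund model is that of Feng et al. (2022). Their lower bound stops the experiment once enough refundable sales have occurred. Ours develops this idea by weighting each sale by the size of its potential refund. Feldman et al. (2016) and Koren et al. (2017) study patient buyers and movement costs under adversarial demand.

**Pricing under Shape Restrictions:** Without refunds, $\tilde O(\sqrt T)$ regret is known for a nondegenerate peak (Kleinberg and Leighton 2003), concave rewards (Agarwal et al. 2011), and regular valuations (Singla and Wang 2023). Singla and Wang observed that regular revenue is concave to the left of its peak. We use this observation and their trisection rule.

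Their algorithm changes price only polylogarithmically often. Running it in full, or committing after $\tilde O(T^{2/3})$ steps, gives the benchmark $\tilde O(\sqrt T+\min\{M,T^{2/3}\})$ quoted above.

**Bandits with Monotone Actions:** A policy that never lowers its price pays no refunds. Chen (2021) and Jia et al. (2021) show that monotone policies have optimal regret $\tilde\Theta(T^{3/4})$ for Lipschitz unimodal rewards. We borrow their stopping rule for an increasing price sequence, and their idea of tent-shaped instances that agree up to the peak. Their lower bounds use the fact that a monotone policy cannot look past the peak and return. Our seller can do so at a cost, and our proofs must account for it. Salem et al. (2021) obtain $\tilde O(\sqrt T)$ regret with monotone actions for smooth, strongly concave rewards that separate across coordinates.

## 2. Problem Formulation

### 2.1. Notations

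We write $x^+=\max\{x,0\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$. Throughout, $0\le M\le T$ and $T$ exceeds a large constant. The number of products $d$ is fixed, and equals one until Section 4. We also fix a constant $A\ge400d$. Hidden constants may depend on $A$ and $d$.

### 2.2. Model

**Model Primitives:** At step $t=1,\dots,T$, the seller posts $p_t\in[0,1]$ and observes demand $D_t\in[0,1]$. Given the past, the law of $D_t$ depends only on $p_t$ and has mean $\mu(p_t)$. The unknown function $\mu$ is nonincreasing and left-continuous. Let $\lambda(p)=p\mu(p)$, with maximum $\lambda^*$ and smallest maximizer $p^*$. The *gap* of a price is $\Delta(p)=\lambda^*-\lambda(p)$.

**Price Protection Guarantee:** The customer of step $t$ finally pays $\underline p_t=\min\{p_r:t\le r\le\min\{t+M,T\}\}$ per unit.

**Objective:** The regret of a non-anticipatory, possibly randomized policy is
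$$T\lambda^*-\mathbb E\sum_t\underline p_tD_t=\mathbb E\sum_t\Delta(p_t)+\mathbb E\sum_t(p_t-\underline p_t)D_t .$$
We call the two nonnegative sums on the right the *gap cost* and the *refund*. Let $R^*(T,M;\mathcal F)$ be the minimax regret over a class $\mathcal F$.

**Demand Classes:** We use three classes.

- The regular class $\mathcal R$: $1/\mu$ is convex, with the value $\infty$ allowed.
- The MHR class $\mathcal H\subset\mathcal R$: $\mu(0)=1$ and $\log\mu$ is concave.
- The concave class $\mathcal C$: $\lambda$ is concave.

When $\mu$ is the survival function of a valuation, the first condition is the regularity condition of Myerson (1981). For a positive differentiable density $\phi$, both say that $2\phi^2+\mu\phi'\ge0$ (see also Ewerhart 2013). We assume no smoothness.

**Width Functions:** A *width function* is a continuous, concave, nondecreasing $W:[0,\infty)\to[0,1]$ with $W(1)=1$. It satisfies $W(\theta h)\ge\theta W(h)$ for $\theta\in[0,1]$. The subclasses $\mathcal R_W$ and $\mathcal C_W$ impose
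$$p^*-p\le A\,W(\Delta(p))\qquad\text{for all }p\le p^*. \tag{1}$$
The choice $W\equiv1$ imposes nothing. Every MHR curve satisfies (1) with $W(h)=\min\{1,\sqrt h\}$, by Lemma 2 in Appendix A.

### 2.3. Why Batching Fails

On a fixed menu, logarithmically many price changes suffice for optimal regret. This is false for a continuous price.

**Proposition 1.** *On each of $\mathcal R$ and $\mathcal C$, a policy that always uses at most $S\le T$ distinct prices has worst-case regret $\Omega(\min\{M/S,(T/S)^{2/3}\})$.*

The proof is in Appendix B. Policies with polylogarithmically many prices therefore cannot improve on $\sqrt T+\min\{M,T^{2/3}\}$, apart from logarithms.

## 3. Regular and Concave Demand: A First Look

### 3.1. Lower Bound

**Theorem 1.** *On each of $\mathcal R$ and $\mathcal C$, every policy has worst-case regret $\Omega(\sqrt T+\min\{T^{1/4}M^{1/2},T^{3/5}\})$, even with Bernoulli demand. On $\mathcal R$, this remains true if the first four derivatives of $\mu$ are bounded by a suitable absolute constant.*

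*Proof Sketch.* The full proof is in Appendix B. Revenue rises with a small slope $h$ until an unknown peak, and then falls with a similar slope. There are $K$ candidate peaks, about $1/K$ apart. The seller must pay one of four costs.

- She can test prices far above a candidate. This takes $h^{-2}$ sales, each refunded by a constant if that candidate is the peak.
- She can test each candidate from nearby. This takes $(K/h)^2$ steps per candidate, and costs $K^3/h$ in total if the peak is far to the right.
- She can overshoot for a long time and then return, which costs $M/K$.
- She can overshoot and stay, which costs $Th/K$.

Take $h=\min\{M,T^{7/10}\}/T$ and $K\approx(Th^2)^{1/4}$. ∎

### 3.2. Probe And Climb Exploration (PACE)

PACE works through decreasing scales $h$. It maintains an *anchor* price $a$ and a revenue *floor* $F$ such that, at the start of scale $h$,
$$a\le p^*,\qquad \lambda^*-h\le F\le\lambda(a). \tag{2}$$
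It never posts a price below the anchor. It estimates only the truncated revenue $g=\max\{\lambda,F\}$, which lets it abandon bad prices quickly.

Put $r_n=\sqrt{2\log T/n}$ and $m=\lceil\log_{3/2}T\rceil$. There are two subroutines.

**Eval$(x,\varepsilon)$.** Post $x$ repeatedly, and let $\bar X_n$ be the average of the first $n$ rewards $xD_t$. Stop once $r_n\le\varepsilon$ or $\bar X_n+r_n\le F$. Return $\hat g(x)=\max\{\bar X_n,F\}$. We call this an evaluation to accuracy $\varepsilon$.

**Search$([l,u],\varepsilon)$.** Put $\varepsilon'=\varepsilon/(4m)$ and repeat the following $m$ times. Evaluate the trisection points $x<y$ of $[l,u]$ to accuracy $\varepsilon'$. Set $l\leftarrow x$ if $\hat g(y)>\hat g(x)+2\varepsilon'$, and $u\leftarrow y$ otherwise. At the end, return $l$.

**Algorithm 1 (PACE).** The inputs are $T$, $M$, a width function $W$, and a target regret $R\in[\sqrt T,T^{3/5}]$. Set
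$$h_*=R^2/T^{3/2},\qquad\eta=R/T,\qquad K=\lceil R/\sqrt T\rceil,\qquad a=F=0 .$$
Call a scale $h$ *cheap* if $W(h)\le Rh^2$. Let $J$ be the least integer with $2^Jh_*\ge1$. The algorithm halts whenever the horizon ends.

*For $h=2^Jh_*,\,2^{J-1}h_*,\dots,2h_*$:*

1. Set $I=[a,\min\{1,a+AW(h)\}]$.
2. *(Climb; only if $h$ is not cheap.)* Cut $I$ into $K_h=\max\{1,\lceil M|I|/R\rceil\}$ equal parts, with endpoints $x_0<\dots<x_{K_h}$. Evaluate these in increasing order to accuracy $\varepsilon=h/(32K_h)$. Stop at the first $i\ge1$ with $\hat g(x_i)\le\hat g(x_{i-1})+2\varepsilon$, or at $i=K_h$. Set $I\leftarrow[x_{\max\{i-2,0\}},x_i]$.
3. *(Probe.)* Set $a\leftarrow\mathrm{Search}(I,h/8)$, and then $F\leftarrow\mathrm{Eval}(a,h/16)-h/16$.

*Final phase, with $h=h_*$:*

4. *(Small revenue.)* If $F<5h$, run $\mathrm{Search}([a,1],\eta)$ with each evaluation replaced by a plain average of $\lceil52h\log T/\varepsilon'^2\rceil$ rewards, and post the result until time $T$. Otherwise set $F_1=F$, lower the floor to $F=F_1-5h$, and set $b=\min\{1,a+AW(h)\}$.
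5. *(Right edge; only if $h$ is cheap.)* Call a price *high* if its evaluation to accuracy $h$ is at least $F_1-h$. If $b$ is not high, bisect $[a,b]$ for $\lceil\log_2T\rceil$ rounds and replace $b$ by the final left endpoint. In each round, a high midpoint replaces the left endpoint, and any other midpoint replaces the right one. The anchor is unchanged.
6. *(Ladder.)* Starting from $x_0=a$ and ending on reaching $b$, define the rungs
$$x_{k+1}=\min\Big\{b,\ x_k+\max\Big\{\frac1T,\ \frac{(x_k-a)(b-x_k)}{K(b-a)}\Big\}\Big\}. \tag{3}$$
Evaluate them in order to accuracy $\eta$. Stop at the first $i$ with $\hat g(x_i)<\max_{j<i}\hat g(x_j)-2\eta$.
7. *(Commit.)* If there is no such $i$, post $b$ until time $T$. If $h$ is cheap and $x_i-x_{i-1}>1/T$, stay at $x_i$. Otherwise return to $x_{i-1}$ and stay there.

### 3.3. Regret Analysis and Design Rationale

**Proposition 2.** *Suppose that*
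$$(MW(h))^3\le R^4h\qquad\text{for every }h\ge h_*\text{ that is not cheap.} \tag{4}$$
*Then PACE has regret $O(R\log^5T)$ on $\mathcal R_W\cup\mathcal C_W$.*

*Proof Sketch.* The full proof is in Appendix C. A cheap scale lasts $\tilde O(h^{-2})$ steps, and each customer is refunded $O(W(h))$. At any other scale, the climb has gap cost $\tilde O(K_h^3/h)=\tilde O(R)$. It confines that scale's price cuts to an interval of length $2R/M$. The ladder has $\tilde O(K)$ rungs, each with gap cost $\tilde O(\sqrt T)$. The committed price has gap $O(\eta)$. ∎

**Theorem 2.** *With $W\equiv1$ and $R=\max\{\sqrt T,\min\{T^{1/4}M^{1/2},T^{3/5}\}\}$, PACE has regret $O(R\log^5T)$ on $\mathcal R\cup\mathcal C$.*

*Proof.* If $R=T^{3/5}$, then $Rh_*^2=1$ and every scale is cheap. Otherwise $M\le R^2/\sqrt T$, so $M^3\le R^4h_*$. In both cases (4) holds. ∎

**Remark 1 (Why Some Refunds Are Worth Paying).** With long protection, the seller cannot afford to step back after a long climb. She must know in advance that the next rung is not much worse than the current one. Step 5 buys this knowledge with a short experiment at high prices. Once $\lambda(b)$ is known to be nearly optimal, regularity limits the loss between rungs more than $1/T$ apart to $O(h/K)$.

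### 3.4. Phase Transitions and Discussions

**Corollary 1.** *For $\mathcal F\in\{\mathcal R,\mathcal C\}$,*
$$R^*(T,M;\mathcal F)=\begin{cases}\tilde\Theta(\sqrt T)&M\le T^{1/2},\\ \tilde\Theta(T^{1/4}M^{1/2})&T^{1/2}\le M\le T^{7/10},\\ \tilde\Theta(T^{3/5})&M\ge T^{7/10}.\end{cases}$$
*With $R$ as in Theorem 2, the number of distinct prices necessary and sufficient for regret $\tilde O(R)$ is $\tilde\Theta(R/\sqrt T)$.*

*Proof.* The rates are Theorems 1 and 2. PACE uses Step 2 only if $R<T^{3/5}$, and then $K_h\le1+M/R\le1+R/\sqrt T$. So it posts $\tilde O(R/\sqrt T)$ prices. Conversely, for $M\ge\sqrt T$, Proposition 1 forces $S=\tilde\Omega(\min\{M/R,T/R^{3/2}\})$. Both terms are at least $R/\sqrt T$. ∎

The first transition is at $M=\sqrt T$, as it is for two prices. After it, regret grows like $\sqrt M$ instead of $M$, and it saturates at $T^{3/5}$ instead of $T^{2/3}$. In this range a continuum of prices has smaller minimax regret than a two-price menu.

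## 4. General Revenue Peaks and Multiple Products

For a width function $W$, define
$$\Phi_W=\max\Big\{\sqrt T,\ \sup_{h>0}\min\Big\{\frac{W(h)}{h^2},\ \frac{(MW(h))^{3/4}}{h^{1/4}},\ T^{3/4}h^{1/2}\Big\}\Big\},$$
$$\Psi_W=\max\Big\{\sqrt T,\ \sup_{h>0}\min\Big\{\frac{W(h)}{h^2},\ MW(h),\ Th\Big\}\Big\}.$$

With $d\ge2$ products, prices and demands lie in $[0,1]^d$, and $\lambda(p)=p\cdot\mu(p)$. Each product is protected separately. The class $\mathcal C^d_W$ consists of instances in which $\lambda$ is concave, is 1-Lipschitz in $\ell_1$, and has a maximizer $p^*$ with $\|p-p^*\|_\infty\le AW(\Delta(p))$ for all $p$.

### 4.1. Lower Bound

**Theorem 3.** *For every width function $W$, with constants independent of $W$:*

*(a) The minimax regret on each of $\mathcal R_W$ and $\mathcal C_W$ is $\Omega(\Phi_W)$. For $W(h)=\min\{1,\sqrt h\}$, the same bound holds on $\mathcal H$.*

*(b) For $d\ge2$, the minimax regret on $\mathcal C^d_W$ is $\Omega(\Psi_W)$.*

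The proofs are in Appendices B and D. Part (b) uses two instances that agree while the first two prices are both low. To distinguish them, the seller must raise one of these prices. Whichever she raises is too high in one of the instances.

### 4.2. Generalized Algorithms

**Theorem 4.** *For every width function $W$:*

*(a) PACE with $R=\Phi_W$ has regret $O(\Phi_W\log^5T)$ on $\mathcal R_W\cup\mathcal C_W$.*

*(b) For $d\ge2$, some policy has regret $\tilde O(\Psi_W)$ on $\mathcal C_W^d$.*

*Proof.* Since $W\le1$, we have $\Phi_W\le T^{3/5}$. For $h>h_*$, the third term in the definition of $\Phi_W$ exceeds $R$, so one of the first two is at most $R$. By continuity the latter also holds at $h_*$. This is (4), so Proposition 2 gives (a). The policy for (b) probes at every scale by nested trisection, and is analyzed in Appendix D. ∎

### 4.3. Additional Discussions

**Corollary 2.** *The minimax regret is $\tilde\Theta(\Phi_W)$ on $\mathcal R_W$ and $\mathcal C_W$, and $\tilde\Theta(\Psi_W)$ on $\mathcal C^d_W$ for $d\ge2$. Moreover,*
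$$R^*(T,M;\mathcal H)=\tilde\Theta\big(\sqrt T+\min\{M^{9/13},T^{9/16}\}\big).$$

For the last formula, the three terms in $\Phi_W$ are $h^{-3/2}$, $M^{3/4}h^{1/8}$ and $T^{3/4}h^{1/2}$. The first meets the other two at $h=M^{-6/13}$ and $h=T^{-3/8}$. The last two rows of Table 1 follow in the same way from $\Psi_W$.

**Peak Shape:** Suppose that the gap grows at least like $|p-p^*|^\alpha$ with $\alpha\ge1$. Taking $W(h)=\min\{1,h^{1/\alpha}\}$ gives the one-product rate $\sqrt T+\min\{Q,\,T^{(6\alpha-3)/(10\alpha-4)}\}$, where
$$Q=\begin{cases}M^{(6\alpha-3)/(7\alpha-1)}&\alpha\le3,\\ T^{3/4}(M/T)^{\alpha/(2\alpha-2)}&\alpha\ge3.\end{cases}$$
So there is also a transition in the shape of the peak. For $\alpha\le3$, the regret in the middle phase does not depend on the horizon.

**One Product versus Two:** For one product with smooth, strongly concave revenue, the monotone policy of Salem et al. (2021) has regret $\tilde O(\sqrt T)$ for every $M$. For two products, the optimal regret is $\tilde\Theta(\sqrt T+\min\{M^{3/4},T^{3/5}\})$ even under these assumptions (Appendix D.3).

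**Smoothness:** For regular demand with $\beta\ge4$ bounded derivatives, Appendix B gives the lower bound $\Omega(\min\{T^{1/4}M^{1/2},T^{(\beta+2)/(2\beta+2)}\})$. No finite smoothness restores the $\sqrt T$ rate for this class. The MHR lower bound, in contrast, uses a hazard rate with a small jump.

## 5. Conclusion

We have determined, up to logarithms, the cost of price protection for regular, MHR and concave demand with a continuous price, and for any fixed number of products with concave revenue. With one product, an optimal policy combines short, refunded experiments with many small price increases. With several products, small increases no longer improve the worst-case rate.

Our policies take the width function as an input, and our logarithmic factors grow with $d$. We have not matched the lower bound for more than four derivatives. The results are theoretical, and we report no numerical experiments.

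# Supplementary and Proofs

## A. Properties of the Demand Classes

Parts (i) and (ii) below are the half-concavity property of Singla and Wang (2023).

**Lemma 1.** *On $\mathcal R\cup\mathcal C$:*

*(i) $\lambda(x)\ge\lambda(y)-(y-x)$ for $x\le y$.*

*(ii) $\lambda$ is concave and nondecreasing on $[0,p^*]$, and nonincreasing on $[p^*,1]$.*

*(iii) If $0<x<y\le b$ and $\lambda(b)>0$, then*
$$\lambda(x)-\lambda(y)\le\frac{\lambda^*}{\lambda(b)}\cdot\frac{b(y-x)}{x(b-x)}\,\Delta(b).$$

*Proof.* Part (i) holds because $\mu$ is nonincreasing and at most 1.

Let $x<b$, $\mu(b)>0$ and $y=(1-\theta)x+\theta b$. For regular demand,
$$\lambda(y)\ge\frac{(1-\theta)x+\theta b}{(1-\theta)/\mu(x)+\theta/\mu(b)}=(1-\vartheta)\lambda(x)+\vartheta\lambda(b),$$
where
$$\vartheta=\frac{\theta\mu(x)}{(1-\theta)\mu(b)+\theta\mu(x)}\in\Big[\theta,\ \theta\frac{\mu(x)}{\mu(b)}\Big].$$
For concave revenue, the same lower bound on $\lambda(y)$ holds with $\vartheta=\theta$.

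Thus $\lambda(y)\ge\min\{\lambda(x),\lambda(b)\}$, which is trivially true also when $\mu(b)=0$. This gives the monotonicity claims. For $b\le p^*$ we have $\lambda(b)\ge\lambda(x)$, so $\vartheta\ge\theta$ gives concavity. Finally, $\lambda(x)-\lambda(y)\le\vartheta\Delta(b)$ and $\mu(x)/\mu(b)\le\lambda^*b/(x\lambda(b))$, which gives (iii). ∎

**Lemma 2.** *On $\mathcal H$, we have $\Delta(p)\ge(p^*-p)^2/(2e)$ for $p\le p^*$.*

*Proof.* Assume $p<p^*$, and put $t=1-p/p^*$. For $q\in(p,p^*)$, concavity of $\log\mu$ and optimality of $p^*$ give
$$\frac{\log\mu(p)-\log\mu(p^*)}{p^*-p}\le\frac{\log\mu(q)-\log\mu(p^*)}{p^*-q}\le\frac{\log(p^*/q)}{p^*-q}.$$
Letting $q\uparrow p^*$ yields $\mu(p)\le e^t\mu(p^*)$. At $p=0$ this shows $\lambda^*\ge p^*/e$. It also gives $\lambda(p)\le\lambda^*(1-t)e^t\le\lambda^*(1-t^2/2)$. Hence $\Delta(p)\ge(p^*-p)^2/(2ep^*)$. ∎

## B. Proofs of Proposition 1, Theorem 1 and Theorem 3(a)

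Demand is Bernoulli with mean at least a constant $c>0$. Let $\mathcal E$ be the event that, for every $n\ge\sqrt T$, any $n$ consecutive steps contain at least $cn/2$ sales. By the Azuma–Hoeffding inequality, $\Pr(\mathcal E)\ge1-T^2e^{-c^2\sqrt T/2}=1-o(1)$.

Put $T'=\lfloor T/2\rfloor$. The *exposure* above a price $y$ is
$$Z_y(t)=\sum_{r\le t}(p_r-y)^+D_r .$$

### B.1. Exposure Becomes Refund

**Lemma 3.** *Let $M\ge\sqrt T$. On $\mathcal E$, if a price at most $y-\delta$ is posted after time $T'$, the refund is at least $\min\{cM\delta/2,\,Z_y(T')\}$.*

*Proof.* The refund equals $\int_0^1n(v)\,dv$, where $n(v)$ counts sales at prices above $v$ that are followed within $M$ steps by a price at most $v$. Let $n'(v)$ count all sales at prices above $v$ up to time $T'$.

Fix $v\ge y-\delta$. Every maximal run of prices above $v$ that starts by time $T'$ is followed by a price at most $v$. If one such run has length at least $M$, its last $M$ steps give $n(v)\ge cM/2$. Otherwise $n(v)\ge n'(v)$. So $n(v)\ge\min\{cM/2,n'(v)\}$.

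The function $n'$ is nonincreasing. If $n'(y)\ge cM/2$, integrate over $[y-\delta,y]$. Otherwise integrate over $[y,1]$, and use $\int_y^1n'(v)\,dv=Z_y(T')$. ∎

### B.2. The Main Tradeoff

Fix $h\in(0,1]$ and an integer $K\ge1$. Put
$$w=\frac{W(h)}{16},\qquad s=\frac h{2W(h)}\le\frac12,\qquad\delta=\frac wK .$$
A *hard family* consists of demand curves $\mu_x$, for $x\in[\frac12,\frac12+4w]$, with the following properties.

- **(H1)** $\Delta_x(p)\ge cs|p-x|$ whenever $|p-x|\ge\delta$.
- **(H2)** $|\mu_x(p)-\mu_{x'}(p)|\le4s\min\{(p-x)^+,4w\}$ for $x<x'$.
- **(H3)** $\mu_x\ge c$ on $[0,1]$, and $\mu_x\le1-c$ on $[\frac12,1]$.

**Lemma 4.** *Let $M\ge\sqrt T$, and let $\rho\ge1$ bound the regret of a policy on a hard family. For a constant $\gamma>0$ depending only on $c$,*
$$\rho\ge\gamma\min\Big\{\frac{K^3}h,\ \frac{W(h)}{h^2},\ \frac{MW(h)}K,\ \frac{Th}K\Big\}. \tag{5}$$
*If the policy always uses at most $K/24$ distinct prices, the first term can be dropped.*

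*Proof.* Suppose that (5) fails for a sufficiently small $\gamma$. Let $\Pr_0$ refer to $x=\frac12+4w$. For $k=1,\dots,K$, let $\Pr_k$ refer to $x_k=\frac12+(k-1)\delta$. Put $y_k=x_k+2\delta\le\frac12+2w$ and $B=16\rho$, and let $E_k$ be the event $Z_{y_k}(T')\ge B$.

**Step 1. Exposure is small under instance $k$.** If all prices after $T'$ exceed $x_k+\delta$, the gap cost is at least $cs\delta T/2=cTh/(64K)$. By Markov's inequality this has probability $O(\gamma)$.

Otherwise, Lemma 3 shows that the refund is at least $B$ on $\mathcal E\cap E_k$, because $cM\delta/2\ge B$. A refund this large has probability at most $1/16$. Hence $\Pr_k(E_k)\le1/4$.

**Step 2. Exposure is large under instance 0.** Let $N$ count steps with price at most $\frac12+3w$. By (H1),
$$\mathbb E_0N\le\rho/(csw)=O(\rho/h)=O(\gamma T).$$
With probability at least $7/8$, both $\mathcal E$ and $N\le cT'/4$ hold. Then at least $cT'/4$ sales up to time $T'$ each add at least $w$ to $Z_{y_k}$. Since $\rho<\gamma TW(h)$, their total exceeds $B$. Hence $\Pr_0(E_k)\ge7/8$.

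**Step 3. Little is learned before exposure becomes large.** Let $I_k=(x_k,x_k+3\delta]$. These intervals lie in $[0,\frac12+3w]$, and each price belongs to at most three of them. Choose $k$ such that the expected number of visits to $I_k$ under $\Pr_0$ is $O(\rho/(hK))$.

The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. For $p>x_k+3\delta$ we have $p-x_k\le3(p-y_k)$. So by (H2) and (H3), the divergence between instances $0$ and $k$ at price $p$ is at most
$$O(s^2\delta^2)\,\mathbf 1[p\in I_k]+O(s^2w)\,(p-y_k)^+ . \tag{6}$$

Let $\tau$ be the first time $Z_{y_k}$ reaches $B$, capped at $T'$. Since the mean demand is at least $c$,
$$c\,\mathbb E_0\sum_{t\le\tau}(p_t-y_k)^+\le\mathbb E_0Z_{y_k}(\tau)\le B+1 .$$
By the chain rule, the divergence between the histories stopped at $\tau$ is
$$O\Big(\frac{\rho h}{K^3}+\frac{\rho h^2}{W(h)}\Big)=O(\gamma).$$
The stopped history determines $E_k$, so Pinsker's inequality contradicts Steps 1 and 2.

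**Step 4. Few prices.** With at most $K/24$ prices, some $I_k$ is visited with $\Pr_0$-probability at most $1/8$. Use this $k$, and also stop just before the first price in $I_k$ is posted. The first term of (6) then contributes nothing. The event that exposure has reached $B$ at the stopping time has probability at least $3/4$ under $\Pr_0$ and at most $1/4$ under $\Pr_k$. This gives the same contradiction. ∎

### B.3. Hard Families

Let $V(t)=\min\{u\ge0:W(u)\ge t\}$ for $t\in[0,1]$. This function is convex and nondecreasing, with $V(t)\le t$ and slope at most 2 on $[0,\frac12]$. Put
$$\psi(p)=V\big((\tfrac12-p)^+\big),\qquad q=s|p-x|+\psi(p)\le1 .$$
In each family below, (H2) and (H3) follow directly from the formula.

**Regular.** Let
$$1/\mu_x(p)=\max\{1,\ 4p+s+\psi(p)\}+4s(p-x)^+ .$$
This is convex and nondecreasing, and equals 1 at $p=0$. Moreover,
$$\frac1{\lambda_x(p)}\ge4+\frac{s+\psi(p)}p+4s\Big(1-\frac xp\Big)^+,$$
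with equality at $p=x$, where the value is $4+s/x\le5$. On either side of $x$, subtraction gives $1/\lambda_x(p)-1/\lambda_x(x)\ge q$. So the peak is $x$, and $\Delta_x(p)\ge q/30$.

**Concave.** Let
$$\lambda_x(p)=\min\big\{p,\ \tfrac14+\tfrac18(sp-\psi(p))\big\}-\tfrac s4(p-x)^+ .$$
This is concave and vanishes at 0, so $\mu_x=\lambda_x/p$ is nonincreasing. We set $\mu_x(0)=1$. Here $\Delta_x(p)\ge q/8$.

Both families satisfy (1). For $p\le x$, write $x-p=t+(\frac12-p)^+$, where $0\le t\le4w\le W(h)$. Then $W(q)\ge W(st)\ge t/2$ and $W(q)\ge W(\psi(p))\ge(\frac12-p)^+$. Therefore
$$x-p\le3W(q)\le90\,W(\Delta_x(p)). \tag{7}$$

**MHR.** Here $W(h)=\sqrt h$, so $s=\sqrt h/2$ and $x\le(1+s)/2$. Let
$$\mu_x(p)=\exp\big(-(2-3s)p-4s(p-x)^+\big).$$
Since $2-2s\le1/x\le2$, the slope of $\log\lambda_x$ is at least $s$ to the left of $x$ and at most $-s$ to the right. As $\lambda_x(x)\ge e^{-2}/2$, (H1) follows.

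**Smooth and regular.** Take $W\equiv1$. Let $\chi_0$ and $\chi$ be the convolutions of $\max\{1,4t\}$ and $(t-\frac14)^+$ with a smooth symmetric probability density supported in $[-\frac14,\frac14]$. Let
$$1/\mu_x(p)=(1-s)\chi_0(p)+s+4s\delta\,\chi\big((p-x)/\delta\big).$$
The calculation for the regular family shows that $1/\lambda_x(p)-1/\lambda_x(x)\ge s(x-p)$ for $p\le x$. It also shows that $1/\lambda_x$ has slope at least $s$ beyond $x+\delta/2$. This gives (H1). The derivatives of $\mu_x$ up to order $\beta$ are $O_\beta(1+hK^{\beta-1})$.

### B.4. Completing the Proofs

**The $\sqrt T$ term.** Take $h=T^{-1/2}$, $K=1$, and the two extreme members of a hard family. Their divergence over the whole horizon is $O(Th^2)=O(1)$. Let $E$ be the event that at least half the prices exceed $\frac12+2w$. The gap cost is $\Omega(Th)$ on $E$ in one instance, and on its complement in the other. By the Bretagnolle–Huber inequality, these two probabilities sum to at least $\frac12e^{-O(1)}$. So the regret is $\Omega(\sqrt T)$, and in particular at least 1.

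**Theorem 3(a).** Fix $h$ for which the minimum inside $\Phi_W$ exceeds $\sqrt T$, and put $X=\min\{MW(h),Th\}$. That minimum is $\min\{W(h)/h^2,X^{3/4}h^{-1/4}\}$. It follows that $T^{-1/2}<h<1$, then that $hX>1$, and then that $M\ge X>\sqrt T$. Apply Lemma 4 with $K=\lceil(hX)^{1/4}\rceil$. Both $K^3/h$ and $X/K$ are of order $X^{3/4}h^{-1/4}$, which proves the claim.

**Theorem 1 and higher smoothness.** Let $M\ge\sqrt T$ and $\beta\ge4$. Take
$$h=\min\{M/T,\ T^{-(\beta-1)/(2\beta+2)}\},\qquad K=\lceil(Th^2)^{1/4}\rceil .$$
Then $h\le T^{-3/10}$ and $hK^{\beta-1}=O_\beta(1)$. Lemma 4 with $W\equiv1$ gives regret
$$\Omega(T^{3/4}h^{1/2})=\Omega\big(\min\{T^{1/4}M^{1/2},T^{(\beta+2)/(2\beta+2)}\}\big).$$
Theorem 1 is the case $\beta=4$.

**Proposition 1.** For $M<\sqrt T$, the $\sqrt T$ bound suffices. Otherwise use the last statement of Lemma 4 with $W\equiv1$, $K=24S$ and $h=(S/T)^{1/3}$. ∎

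## C. Proof of Proposition 2

By Hoeffding's inequality and a union bound over starting times and sample sizes, $|\bar X_n-\lambda(x)|\le r_n$ holds throughout all evaluations with probability at least $1-2T^{-2}$. We work on this event, since its complement contributes $O(1)$ to the regret. Every scale satisfies $h\ge h_*\ge\eta\ge T^{-1/2}$, so $1/h\le R$. The cost bounds below also hold for a step cut short by the horizon.

Whenever $a\le p^*$ and $F\le\lambda(a)$, the function $g$ equals $\lambda$ on $[a,p^*]$ and is nonincreasing on $[p^*,1]$. It also satisfies Lemma 1(i). Hence, for $a\le x<y$,
$$g(x)<g(y)\ \Rightarrow\ x<p^*,\qquad\qquad g(x)>g(y)\ \Rightarrow\ y>p^*. \tag{8}$$

### C.1. The Subroutines

**Lemma 5.** *Suppose that $\lambda^*-F\le6h$ and $\varepsilon\le h$. Then $\mathrm{Eval}(x,\varepsilon)$ returns $g(x)$ to within $\varepsilon$, lasts $O(\varepsilon^{-2}\log T)$ steps, and has gap cost $O(h\varepsilon^{-2}\log T)$.*

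*Proof.* If the second stopping condition holds, then $\lambda(x)\le F$ and the output is exactly $g(x)=F$. Otherwise the error is at most $r_n\le\varepsilon$. The bound on the duration is immediate, and it gives the cost bound when $\Delta(x)\le12h$.

If $\Delta(x)>12h$, then $F-\lambda(x)\ge\Delta(x)/2$. The evaluation stops once $r_n\le\Delta(x)/4$, at gap cost $O(\log T/\Delta(x))=O(\log T/h)$. ∎

**Lemma 6.** *Suppose that $a\le l\le p^*$ and $F\le\lambda(a)$, and that all evaluations are accurate. Then $\mathrm{Search}([l,u],\varepsilon)$ returns $z\in[l,p^*]$ with $\lambda(z)\ge\max_{[l,u]}g-\varepsilon-1/T$.*

*Proof.* If the left third is discarded, then $g(x)<g(y)$. So $x<p^*$ by (8), and the maximum of $g$ is unchanged.

If the right third is discarded, then $g(y)-g(x)\le4\varepsilon'$. Nothing is lost when $p^*\le y$. When $p^*>y$, concavity on $[x,p^*]$ bounds $g$ on the discarded third by $g(y)+4\varepsilon'$.

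The total loss is at most $4m\varepsilon'=\varepsilon$. The last interval has length at most $1/T$, so taking its left endpoint loses at most $1/T$ more. ∎

### C.2. Steps 1–3

**The invariant.** Condition (2) holds initially. Suppose it holds at scale $h$. By (1), the interval in Step 1 contains $p^*$.

Suppose the algorithm climbs. If $i\ge2$, the comparison at rung $i-1$ showed that $g(x_{i-2})<g(x_{i-1})$. So the new left endpoint is at most $p^*$. If $p^*\le x_i$, the new interval contains $p^*$. Otherwise $i<K_h$ and $g(x_i)-g(x_{i-1})\le4\varepsilon$, so concavity gives $\Delta(x_i)\le4\varepsilon K_h=h/8$.

In all cases $\max_Ig\ge\lambda^*-h/8$. By Lemma 6, the new anchor is at most $p^*$ and has gap at most $h/4+1/T\le3h/8$. The new floor lies in $[\lambda(a)-h/8,\lambda(a)]$. Thus (2) holds at scale $h/2$.

**Gap cost.** By Lemma 5, Step 3 costs $O(h^{-1}\log^4T)$ and Step 2 costs $O(K_h^3h^{-1}\log T)$. Since $K_h\le1+AMW(h)/R$, condition (4) gives $K_h^3/h=O(R)$.

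**Refund at a cheap scale.** No later price is below the left endpoint of $I$. The scale lasts $O(h^{-2}\log^4T)$ steps, and each of its customers is refunded at most $AW(h)$. The total is $O(R\log^4T)$.

**Refund at any other scale.** Customers on rungs up to $x_{i-2}$ never see a lower price. All other customers of the scale buy during $O(\log T)$ evaluations inside the new interval $I$, and $M|I|\le2R$. In each evaluation, only the last $M$ customers can be refunded, each by at most $|I|$. The total is $O(R\log T)$.

There are $O(\log T)$ scales, so Steps 1–3 cost $O(R\log^5T)$. This includes all refunds paid later to their customers.

### C.3. Steps 4–7

Now $h=h_*$. Note that $h/\eta^2=\sqrt T$ and $h/K\le\eta$.

**Case 1. $F<5h$.** Then $\lambda^*\le6h$. A reward lies in $[0,1]$, so its variance is at most its mean, and hence at most $6h$. By Bernstein's inequality, an average of $n$ rewards in Step 4 has error above $\varepsilon'$ with probability at most $2\exp(-n\varepsilon'^2/(13h))\le2T^{-4}$.

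The search lasts $O(\sqrt T\log^4T)$ steps, which bounds both its gap cost and its refund. By Lemma 6 with floor 0, the committed price has gap at most $\eta+1/T$.

**Case 2. $F_1\ge5h$.** The lowered floor satisfies $\lambda^*-F\le6h$, so Lemma 5 applies.

*Right edge.* A high price has $g\ge F_1-2h>F$, and therefore $\lambda\ge F_1-2h$. A price that is not high has $g<F_1\le g(a)$, so it exceeds $p^*$ by (8). Thus $p^*\le b+1/T$, whether or not Step 5 is run. If it is run, then $b$ is high or equals $a$, so
$$\Delta(b)\le3h,\qquad\frac{\lambda^*}{\lambda(b)}\le\frac{F_1+h}{F_1-2h}\le2 . \tag{9}$$
Step 5 has gap cost $O(h^{-1}\log^2T)$ and refund $O(W(h)h^{-2}\log^2T)$. Both are $O(R\log^2T)$.

*Cost of the ladder.* In the left half of $[a,b]$, each step (3) multiplies the distance from $a$ by at least $1+1/(2K)$. In the right half, it multiplies the distance to $b$ by at most $1-1/(2K)$. All steps but the last have length at least $1/T$. So there are $O(K\log T)$ rungs. Each has gap cost $O(\sqrt T\log T)$, for a total of $O(R\log^2T)$.

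*Some rung is nearly optimal.* Let $x_k$ be the last rung not exceeding $p^*$. If $p^*-x_k\le1/T$, then $\Delta(x_k)\le\eta$ by Lemma 1(i). Otherwise $x_k\ne b$, and (3) gives $p^*-x_k\le(x_k-a)/K$. Concavity then gives
$$\Delta(x_k)\le\frac{\lambda(x_k)-\lambda(a)}K\le\frac hK\le\eta .$$

*The committed price is nearly optimal.* Let $z=x_{i-1}$ if the ladder stops at $i$, and $z=b$ otherwise. A stop implies $x_i>p^*$ by (8), so $z\ge x_k$ in both cases. The ladder did not stop at $z$, so $g(z)\ge g(x_k)-4\eta\ge F_1-4h>F$. Hence $g(z)=\lambda(z)$ and $\Delta(z)\le5\eta$.

The algorithm commits to $z$ unless $h$ is cheap and $x_i-z>1/T$. In that case $z>a$, and (3) gives
$$\frac{b(x_i-z)}{z(b-z)}\le\frac{b(z-a)}{Kz(b-a)}\le\frac1K .$$
By Lemma 1(iii) and (9), $\lambda(z)-\lambda(x_i)\le6h/K\le6\eta$. So commitment has gap cost at most $11\eta T=11R$.

*Refunds to ladder customers.* The only possible cut is the return to $x_{i-1}$, and it affects at most $M$ customers. A cut of at most $1/T$ costs at most 1. A larger cut occurs only if $h$ is not cheap, and has size at most $AW(h)/K$. By (4),
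$$MW(h)\le R^{4/3}h^{1/3}=R^2/\sqrt T\le RK .$$
The refund is therefore at most $AR$. Adding the costs proves Proposition 2. ∎

## D. Proofs for Multiple Products

### D.1. Proof of Theorem 3(b)

**Step 1. The instances.** Fix $h\in(0,1]$. Put $w=W(h)/100$, $s=h/(2W(h))$ and $\xi=(p-\frac12\mathbf 1)/w$. For $i=1,2$, let
$$G_i(\xi)=\max\{\|\xi\|_1,\ 9+\xi_i/2\}.$$
Then $|G_1-G_2|\le9$ everywhere, and $G_1=G_2$ when $\xi_1,\xi_2\le-3.6$.

Write $t=\xi_i+6$ and $v=\sum_{j\ne i}|\xi_j|$. Then $G_i-6\ge\max\{v-t,t/2\}\ge(v+|t|)/5$. So, with $e_i$ the $i$th unit vector,
$$G_i(\xi)\ge6+\tfrac15\|\xi+6e_i\|_1,\qquad G_i(-6e_i)=6. \tag{10}$$

With $V$ as in Appendix B.3, put $\psi(p)=V(w(\|\xi\|_\infty-6)^+)$ and
$$\lambda_i(p)=\min\Big\{\frac{\|p\|_1}2,\ \frac14-\frac{swG_i(\xi)+\psi(p)}{24d}\Big\}.$$
This function is concave and 1-Lipschitz, and its second branch lies in $[\frac5{24},\frac14]$. Each product sells one unit, independently, with probability $\lambda_i(p)/\|p\|_1\in[\frac1{5d},\frac12]$. At $p=0$ we use probability $\frac12$.

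By (10), the optimum $p^*$ is at $\xi=-6e_i$, and $\Delta_i(p)\ge q/(120d)$, where $q=s\|p-p^*\|_1+\psi(p)$. Also,
$$\|p-p^*\|_\infty\le\min\{\|p-p^*\|_\infty,12w\}+w(\|\xi\|_\infty-6)^+ .$$
As in (7), this is at most $3W(q)\le360d\,W(\Delta_i(p))$. Both instances therefore belong to $\mathcal C_W^d$.

The divergence per step is $O(h^2)$. Taking $h=T^{-1/2}$, the argument of Appendix B.4 gives regret $\Omega(\sqrt T)$, using the event that $\xi_1>\xi_2$ in at least half the steps. We may now assume $M\ge\sqrt T$.

**Step 2. Exposure.** Suppose that both regrets are at most $\rho$, where $1\le\rho<\gamma\min\{W(h)/h^2,MW(h),Th\}$ for a small constant $\gamma$. Let $Z^j$ be the exposure of product $j$ above $y=\frac12-5w$, and put $B=16\rho$.

In instance $i$, prices with $\xi_i>-5.5$ have gap $\Omega(h)$. Step 1 of Lemma 4, applied to product $i$ with $\delta=w/2$, gives $\Pr_i(Z^i(T')\ge B)\le1/4$.

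In instance 1, prices with $\xi_2\le-4$ have gap $\Omega(h)$. Step 2 of Lemma 4 gives $\Pr_1(Z^2(T')\ge B)\ge7/8$.

**Step 3. Contradiction.** Let $\tau$ be the first time either exposure reaches $B$, capped at $T'$. By Step 2,
$$\Pr\nolimits_1(Z^2(\tau)\ge B)\ge\tfrac58,\qquad\Pr\nolimits_2(Z^2(\tau)\ge B)\le\tfrac14 .$$
The instances agree unless one of the first two prices exceeds $y+w$. So the divergence at $p$ is at most $O(h^2/w)\sum_{j\le2}(p_j-y)^+$. As in Lemma 4, the stopped histories have divergence $O(h^2(B+1)/w)=O(\gamma)$. This contradicts Pinsker's inequality. ∎

### D.2. Proof of Theorem 4(b)

Let $R=\Psi_W$ and $h_*=R/T$. The policy uses scales $h=2^Jh_*,\dots,2h_*$, where $J$ is least with $2^Jh_*\ge d$. It maintains a price vector $z$ and a number $U$ with
$$\Delta(z)\le h,\qquad h\le U-\lambda^*\le3h. \tag{11}$$
Initially $z$ is arbitrary and $U=2h$. At scale $h$, it approximately minimizes the convex function $H=U-\lambda\ge h$ over the box of feasible prices within $\ell_\infty$-distance $AW(h)$ of $z$. This box contains $p^*$. We work on the event that all sample means have error at most $dr_n$, which has probability at least $1-2T^{-2}$.

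**Evaluation.** Put $\varepsilon=(4m+2)^{-d}/100$. To evaluate $p$, post it until $dr_n\le\frac\varepsilon2(U-\bar X_n)$, and return $U-\bar X_n$. The output is within a factor $e^{\pm\varepsilon}$ of $H(p)$. The evaluation has stopped by the time $dr_n\le\varepsilon H(p)/4$. So it lasts $\tilde O(H(p)^{-2})$ steps and has gap cost $\tilde O(1/h)$.

**One coordinate.** Let $f\ge h$ be convex and 1-Lipschitz on a subinterval of $[0,1]$. Suppose its values are available within a factor $e^{\pm\zeta}$, where $\varepsilon\le\zeta\le1/100$. Perform $m$ trisections, each time discarding the outer third next to the point with the larger estimate. Then query a point of the last interval, and return that point and its estimate.

Suppose the third next to $y$ is discarded, and let $x$ be the other trisection point. Then $f(x)\le e^{2\zeta}f(y)$. By convexity, $f\ge(2-e^{2\zeta})f(y)\ge e^{-4\zeta}f(y)$ on the discarded third. So the minimum rises by a factor of at most $e^{4\zeta}$. The last interval has length at most $1/T\le\zeta h$. The returned estimate is therefore within a factor $e^{\pm(4m+2)\zeta}$ of $\min f$.

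**All coordinates.** Minimizing over some coordinates of a box preserves convexity, the Lipschitz constant and the lower bound $h$. We can therefore nest the procedure $d$ times. After $(2m+1)^d$ evaluations, it returns a point $z'$ and an evaluation $\hat H$ of that point, with $\hat H$ within a factor $e^{\pm0.01}$ of $\min H=U-\lambda^*$.

It follows that $\Delta(z')\le3h(e^{0.02}-1)\le h/2$. Also, $U'=U-\hat H+h$ satisfies $h/2\le U'-\lambda^*\le3h/2$. So $(z',U')$ satisfies (11) at the next scale. After the last scale, the policy commits to $z$, at gap cost at most $Th_*=R$.

**Refunds.** From scale $h$ onward, all prices are within $2AW(h)$ of $p^*$. In each evaluation only the last $M$ customers can be refunded. The refund to the customers of scale $h$ is thus $\tilde O(W(h)\min\{h^{-2},M\})$. This is $\tilde O(R)$ by the definition of $\Psi_W$, since $Th>R$. The gap cost of the scale is $\tilde O(1/h)=\tilde O(R)$. Summing over the scales completes the proof. ∎

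### D.3. Smooth, Strongly Concave Revenue

Take the price set $[\frac14,\frac34]^d$ and $w=\sqrt h/100$. Let $\tilde G_i$ be the convolution of $G_i$ with a smooth probability density supported in the $\ell_1$-ball of radius $10^{-3}$. Put
$$\lambda_i(p)=\frac14-\frac{w^2}{24d}\Big(\tilde G_i(\xi)+10^{-3}\|\xi\|_2^2\Big),$$
and define demand as in D.1. The eigenvalues of $-\nabla^2\lambda_i$ lie between two positive constants that depend only on $d$.

The two instances differ by $O(h)$, and they agree when $\xi_1,\xi_2\le-4$. By (10), the expression in parentheses is at least $6.099$ when $\|\xi+6e_i\|_1\ge\frac12$, and at most $6.037$ at $-6e_i$. So the gap is $\Omega(h)$ in that region.

These are the only properties used in the regret argument of D.1, which gives the lower bound $\Omega(\sqrt T+\min\{M^{3/4},T^{3/5}\})$. Strong concavity implies the width condition with $W(h)=\min\{1,\sqrt h\}$ and a constant $A$. The policy of D.2 works on any box and gives the matching upper bound. ∎
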